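# SELF-SUPERVISED LEARNING NEEDS $n+1$ VIEWS TO CERTIFY $n$-DIMENSIONAL GAUSSIAN POSTERIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Llanza Varona, Singh and Buckley show that a representation which is exactly sufficient for a second view determines the Bayesian posterior. We ask whether this can be improved to a guarantee for nearly sufficient representations, uniformly over models. For Gaussian or log-concave posteriors on $\mathbb R^n$, with posterior error measured in total variation, such a guarantee exists if and only if at least $n+1$ views are used. For $n\ge2$ we construct linear Gaussian models in which an encoder loses arbitrarily little information about $n-1$ further views, yet is independent of the posterior entropy and has posterior error arbitrarily close to one. One more view rules this out for every prior and every encoder. For Gaussian posteriors, total variation error $\Delta$ in predicting $n$ further views implies posterior error at most $\Delta^{1/(n+1)}$, up to a polylogarithmic factor depending only on $n$ and $\Delta$. No fixed number of views gives a better exponent.

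## 1 INTRODUCTION

Multi-view self-supervised learning (SSL) trains a representation of one view to predict other views of the same latent variable. De Llanza Varona et al., henceforth *the source*, connect this task to statistical sufficiency. They conclude that optimal representations carry the whole posterior, including its uncertainty, even when no view determines the latent.

Their argument goes through exact sufficiency, which a trained encoder can only approach. One would like a stable version, in which losing little information about the other views implies a small posterior error. The data-generating process is unknown in applications, so the bound should not depend on its noise levels or condition numbers.

We determine when such a bound exists for Gaussian and log-concave posteriors on $\mathbb R^n$. It fails with $n$ views and holds with $n+1$. For Gaussian posteriors we also find the optimal exponent in total variation. The source's assumptions alone give no such bound for any number of views.

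The obstruction is geometric. A view can be very precise in one direction, and its precision matters for prediction only if the other views jointly resolve that direction. In $\mathbb R^n$, each of $n$ views can have a direction that the others miss. The main work is to prove that for log-concave posteriors one more view always suffices, whatever the prior and the encoder.

### 1.1 Related work

**SSL and posterior uncertainty.** The source treats exact optimisers. Kirchhof et al. (2023) prove that the optimiser of a probabilistic contrastive loss recovers the posterior, up to rotation, in a well-specified von Mises–Fisher model.

**Approximate sufficiency.** The closest quantitative work is Lin & Mei (2025), which builds on Oko et al. (2025). Their general downstream bounds are the square root of a sufficiency gap plus an augmentation error. Tosh et al. (2021) and Tsai et al. (2021) have analogous additive terms measuring a lack of redundancy between views. These terms remain when the sufficiency gap is zero. Our bound has no such term and controls the whole posterior. Our examples show that no two-view bound can do this uniformly when $n\ge2$.

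**More than two views.** Shidani et al. (2024) propose objectives based on the mutual information between one view and all the others. We determine how many views that quantity needs to certify the posterior. For the exact theory of predictive sufficiency, see Fortini et al. (2000).

**Borrowed tools.** We use Scheffé sets (Devroye & Lugosi, 2001), the regression identity that leverages sum to the dimension, and positivity of the positive-pair kernel (see Johnson et al., 2023). Accurate random linear measurements are a standard hard instance for memory-bounded learning (Sharan et al., 2019; OpenAI, 2026). Our last example is a classical Riesz product.

## 2 BACKGROUND

### 2.1 Sufficiency

A *model* is a latent $\theta\in\mathbb R^n$ together with views $X,X_1,X_2,\dots$ that are i.i.d. given $\theta$. An *encoder* is a possibly randomised function $T$ of $X$. All spaces are standard Borel and logarithms are natural.

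Write $Z_m=(X_1,\dots,X_m)$, so that predicting $Z_m$ from $X$ involves $m+1$ views. We measure the encoder's predictive loss by

$$\varepsilon_m=I[X;Z_m\mid T],\qquad \Delta_m=\mathbb E\,\mathrm{TV}\big(P_{Z_m\mid X},P_{Z_m\mid T}\big).$$

Both are nondecreasing in $m$, and Pinsker's inequality gives $\Delta_m\le\sqrt{\varepsilon_m/2}$.

### 2.2 SSL Objectives

The multi-view information bottleneck (Federici et al., 2020), written for $m$ further views, is

$$\mathcal L_{mIB}[T]=I[X;T\mid Z_m]-\beta I[T;Z_m].$$

The source analyses InfoNCE through its Donsker–Varadhan form. For a square-integrable encoder $t$ with values in $\mathbb R^D$ and an independent copy $\tilde X$ of $X$, this is

$$\mathcal L_{NCE}[t]=-\mathbb E[t(X)\cdot t(X_1)]+\log\mathbb E\,e^{t(X)\cdot t(\tilde X)}\ \ge\ -I[X;X_1].$$

When $I[X;Z_m]$ is finite, $\varepsilon_m=I[X;Z_m]-I[T;Z_m]$. So if any variational lower bound on $I[T;Z_m]$ comes within $\eta$ of $I[X;Z_m]$, then $\varepsilon_m\le\eta$.

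### 2.3 Posterior Recovery

Let $q_x$ be the posterior density given $X=x$, and let $q_T=\mathbb E[q_X\mid T]$ be the posterior given $T$. The *posterior error* is

$$\delta=\mathbb E\,\mathrm{TV}(q_X,q_T).$$

It vanishes exactly when $T$ determines the posterior. Like sufficiency, it is invariant under reparametrisation of $\theta$.

The *source assumptions* are that distinct latents have distinct likelihoods, and that the posteriors lie in a finite-dimensional family whose parameter is a unique continuous function of $x$. All our examples satisfy them.

## 3 THEORY

We consider two classes of models. Neither restricts the location, scale or orientation of the posteriors.

**Assumption G.** *Every $q_x$ is a nondegenerate Gaussian density on $\mathbb R^n$.*

**Assumption LC.** *Every $q_x$ is a log-concave density on $\mathbb R^n$.*

The second class contains the first. It also contains linear, logistic and Poisson measurements with an observed random design and a log-concave prior.

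**Proposition 1** ($n$ views are not enough). *Let $n\ge2$, $\eta\in(0,1)$, $\beta>0$ and $D\ge1$. There is a model satisfying Assumption G in which the following hold for all $1\le m\le n-1$.*

*(a) Some deterministic encoder has $\varepsilon_m\le\eta$ and $\delta\ge1-\eta$. It determines the posterior mean up to mean squared error $\eta$ and is independent of the posterior entropy.*

*(b) Every encoder with $\mathcal L_{mIB}\le0$, and hence every minimiser of $\mathcal L_{mIB}$, has $\delta\ge1-\eta$.*

*(c) Some encoder into $\mathbb R^D$ comes within $\eta$ of $\inf\mathcal L_{NCE}$, has $\delta\ge1-\eta$, and is independent of the posterior entropy.*

**Proposition 2** ($n+1$ views are enough). *For each $n\ge1$ there is $c_n>0$ such that every encoder with $\delta>0$ satisfies*

$$\Delta_n\ \ge\ \frac{c_n\,\delta^{\,n+1}}{(\log(2/\delta))^{n(n+2)/2}}\quad\text{under Assumption G,}$$

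$$\Delta_n\ \ge\ c_n\,\delta^{(2n+1)(n+2)}\quad\text{under Assumption LC.}$$

**Proof Sketch.** If $\delta$ is large, the encoder often confuses two inputs with different posteriors. We build a test that tells them apart using $n$ further views.

Consider the posterior precision matrices of the $n+1$ views. Their leverages sum to $n$, so either one matrix is negligible beside the others, or there are two such that removing either one leaves a comparable sum. In the first case the other views locate $\theta$ well enough to compare the two posteriors directly. In the second case we condition on the remaining $n-1$ views. The two distinguished views then resolve $\theta$ at comparable scales, and we detect a correlation between what the encoder discards from each. That correlation is an integral of squares, so contributions from different positions and scales cannot cancel. Appendix A gives the full proof.

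**Proposition 3** (Optimal exponent). *For all $m\ge n\ge1$ and $\alpha\in(0,1)$ there are a model satisfying Assumption G and a deterministic encoder with*

$$\delta\ge\alpha/2,\qquad \max(\Delta_m,\varepsilon_m)\le2\binom mn\alpha^{n+1}.$$

Propositions 1–3 and the monotonicity of $\Delta_m$ give the following.

**Corollary 1.** *Fix $n,m\ge1$. Let $\omega(\Delta)$ be the supremum of $\delta$ over models satisfying Assumption G and encoders with $\Delta_m\le\Delta$. If $m<n$, then $\omega(\Delta)=1$ for every $\Delta>0$. If $m\ge n$, then*

$$\omega(\Delta)=\Delta^{\frac1{n+1}+o(1)}\qquad\text{as }\Delta\to0.$$

Log-concavity cannot be replaced by finite dimensionality of the posterior family.

**Proposition 4** (The source assumptions are not enough). *For every $m\ge1$ and $\eta>0$ there is a model with a scalar latent and a one-parameter posterior family in which the constant encoder has $\varepsilon_m\le\eta$ and $\delta=1/\pi$.*

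## 4 TOY MODELS

These three models prove Propositions 1, 3 and 4 respectively. The calculations are in Appendix B.

### 4.1 Toy Model 1

Fix an integer $N\ge2$ and $s\in(0,1/2]$, and let $\theta\sim\mathcal N(0,I_n)$. For each view, independently draw a uniform unit vector $u$, a noise level $\sigma$ uniform on $\{sN^{-2j}:0\le j<N\}$, and $\xi\sim\mathcal N(0,1)$. The view is

$$X=(u,y,\sigma),\qquad y=\kappa\,u\cdot\theta+\sigma\xi,\qquad \kappa=\sqrt{1-\sigma^2}.$$

Given $(u,\sigma)$, the variable $y$ is standard normal, so $u$, $y$ and $\sigma$ are independent. The posterior is

$$q_X=\mathcal N(\kappa yu,\ I-\kappa^2uu^\top).$$

Its variance along $u$ is $\sigma^2$, and its entropy is $\log\sigma$ plus a constant.

The encoder $T=(u,y)$ keeps the measurement and discards its noise level. We show that

$$\varepsilon_m\le2s\sqrt n\quad(m\le n-1),\qquad \delta\ge1-3/N.\tag{1}$$

For example, take $n=5$, $s=10^{-3}$ and $N=300$. The encoder loses less than $0.005$ nats about four further views, while its posterior error is at least $0.99$.

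### 4.2 Toy Model 2

Take Toy Model 1 with $N=6$, and independently replace each view by a blank with probability $1-\alpha$. A blank has posterior $\mathcal N(0,I_n)$. The encoder reports blanks and otherwise outputs $(u,y)$. For small $s$, its loss becomes appreciable only when the encoded view and at least $n$ others survive. This produces the power $\alpha^{n+1}$.

### 4.3 Toy Model 3

Let $\theta$ be uniform on $(0,1)$ and let $N\ge2$. Each view draws a frequency $k$ uniformly from $\{1,2,4,\dots,2^{N-1}\}$, and then a sign $\zeta$ with probability $(1+\zeta\sin2\pi k\theta)/2$. The view is $X=\zeta k$, and $q_X(\theta)=1+\sin2\pi X\theta$.

## 5 LIMITATIONS AND DISCUSSION

Our lower bounds concern uniform guarantees. The model in Proposition 1 depends on $\eta$ and $\beta$, so it does not contradict statements about exact sufficiency in a fixed model. Its noise levels differ by large factors but are all small. The resulting error is large in total variation, and it misstates the width of credible regions along $u$, but it is small in Euclidean transport distance.

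Proposition 2 is a population statement whose constants deteriorate quickly with $n$. It does not say that a particular critic or optimiser achieves small $\Delta_n$.

The view threshold is exact for both posterior classes and for both $\Delta_m$ and $\varepsilon_m$. The exponent is determined only for Gaussian posteriors and $\Delta_m$. In terms of $\varepsilon_m$, our results place the Gaussian exponent between $1/(2n+2)$ and $1/(n+1)$. We also leave open whether diagonal posterior covariances lower the threshold.

## REFERENCES

M. De Llanza Varona, R. Singh and C. L. Buckley. Self-supervised learning encodes uncertainty.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

M. Federici, A. Dutta, P. Forré, N. Kushman and Z. Akata. Learning robust representations via multi-view information bottleneck, 2020. arXiv:2002.07017.

S. Fortini, L. Ladelli and E. Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā A*, 62, 2000.

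D. D. Johnson, A. El Hanchi and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions, 2023. arXiv:2210.01883.

M. Kirchhof, E. Kasneci and S. J. Oh. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs, 2023. arXiv:2302.02865.

L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics, 2025. arXiv:2503.17538.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

K. Oko, L. Lin, Y. Cai and S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI, 2025. arXiv:2501.04641.

OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, 2026.

V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

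A. Shidani, D. Hjelm, J. Ramapuram, R. Webb, E. G. Dhekane and D. Busbridge. Poly-view contrastive learning, 2024. arXiv:2403.05490.

C. Tosh, A. Krishnamurthy and D. Hsu. Contrastive learning, multi-view redundancy, and linear models, 2021. arXiv:2008.10150.

Y.-H. H. Tsai, Y. Wu, R. Salakhutdinov and L.-P. Morency. Self-supervised learning from a multi-view perspective, 2021. arXiv:2006.05576.

## A APPENDIX

This appendix proves Proposition 2. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. Sets defined below by inclusion conditions are co-analytic, hence universally measurable.

### A.1 Pairs That the Encoder Confuses

Given $T$, draw $Y$ from the conditional law of $X$, independently of everything else. Put $V=(X,Y)$, and write $\bar v=(y,x)$ for $v=(x,y)$. The law $\Gamma$ of $V$ is invariant under this swap. Since $q_T=\mathbb E[q_Y\mid X,T]$, convexity gives

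$$\mathbb E\,\mathrm{TV}(q_X,q_Y)\ge\delta.\tag{2}$$

The joint law of $(V,\theta)$ is $\Gamma(dv)\,q_x(\theta)\,d\theta$. Let $p$ be the prior density. Given $\theta$, the pair $V$ has law $P_\theta(dv)=q_x(\theta)\Gamma(dv)/p(\theta)$. By symmetry of $\Gamma$, the conditional law of $V$ minus that of $\bar V$ is

$$\nu_\theta(dv)=\frac{q_x(\theta)-q_y(\theta)}{p(\theta)}\,\Gamma(dv).$$

Apply this construction independently to $X_0=X,X_1,\dots,X_n$. The resulting pairs $V_0,\dots,V_n$ are i.i.d. given $\theta$.

**Lemma 1** (Swap tests). *For every $F$ with values in $[0,1]$,*

$$\Big|\mathbb E\int F(v,V_1,\dots,V_n)\,\nu_\theta(dv)\Big|\le2\Delta_n.$$

*Proof.* Let $Q_x$ be the law of $(V_1,\dots,V_n)$ given $X=x$. The expectation equals $\int\Gamma(dv)\int F(v,\cdot)\,d(Q_x-Q_y)$. The pairs $V_1,\dots,V_n$ are a randomised function of $Z_n$, so its absolute value is at most

$$\int\mathrm{TV}(P_{Z_n\mid X=x},P_{Z_n\mid X=y})\,\Gamma(dv).$$

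Apply the triangle inequality through $P_{Z_n\mid T}$, using that $(Y,T)$ and $(X,T)$ have the same law. □

### A.2 A Leverage Dichotomy

**Lemma 2.** *Let $J_0,\dots,J_n$ be positive definite $n\times n$ matrices with sum $S$, and let $0<\gamma\le1/(2n)$. At least one of the following holds.*

- *$A_i$, for some $i$: $\ J_i\preceq2n\gamma\,(S-J_i)$.*
- *$B_{ij}$, for some $i\ne j$: $\ S-J_i\succeq\gamma S$ and $S-J_j\succeq\gamma S$.*

*Proof.* The matrices $H_j=S^{-1/2}J_jS^{-1/2}$ have traces summing to $n$. If no $B_{ij}$ holds, then $n$ of them have an eigenvalue above $1-\gamma$. The remaining one, $H_i$, has trace below $n\gamma$. Hence $J_i\preceq n\gamma S$, that is, $(1-n\gamma)J_i\preceq n\gamma(S-J_i)$. This gives $A_i$. □

### A.3 The Main Inequality

Let $\bar\theta_x$ be the mean of $q_x$ and $J_x$ the inverse of its covariance. Write $|z|_J=\sqrt{z^\top Jz}$ and define

$$E_x(R)=\{z:|z-\bar\theta_x|_{J_x}\le R\},\qquad \tau(R)=\mathbb P(\theta\notin E_X(R)).$$

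For $v=(x,y)$, let $U(v)=\{q_x\ge q_y\}$ be the Scheffé set. Let $U_r(v)$ consist of the points whose closed $J_x$-ball of radius $r$ lies in $U(v)$. Define

$$\mu(\rho,R)=\mathbb E\int_{U_{2\rho}(V)\cap E_X(R)}(q_X-q_Y).$$

This is the part of the distance in (2) that lies away from the tails and from the boundary of the Scheffé set.

**Lemma 3.** *For $0<\rho\le1\le R$,*

$$\mu(\rho,R)^{n+1}\le C\Big[(R/\rho)^{n(n+2)}\Delta_n+\tau(R)\Big].$$

*Proof.* Define

$$w(v,\theta)=\Big(1-\frac{q_y(\theta)}{q_x(\theta)}\Big)\mathbf 1\{\theta\in U_{2\rho}(v)\cap E_x(R)\},$$

with $w=0$ where $q_x(\theta)=0$. Then $0\le w\le1$ and $\mathbb E\,w(V,\theta)=\mu$. Moreover,

$$\nu_\theta(dv)\ge w(v,\theta)P_\theta(dv)\quad\text{on }\{v:\theta\in U(v)\}.\tag{3}$$

Put $w_i=w(V_i,\theta)$ and $W=\prod_{i=0}^nw_i$. Conditional independence and Jensen's inequality give $\mathbb EW\ge\mu^{n+1}$. Apply Lemma 2 with $J_i=J_{X_i}$ and $\gamma=\rho^2/(2n^2R^2)$. By exchangeability,

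$$\mu^{n+1}\le(n+1)\,\mathbb E[W\mathbf 1_{A_0}]+\binom{n+1}2\mathbb E[W\mathbf 1_{B_{01}}].\tag{4}$$

**Case A: the other views locate the latent.** Let $K=\bigcap_{i=1}^nE_{X_i}(R)$, and use the test $F(v,V_1,\dots,V_n)=\mathbf 1\{K\subseteq U(v)\}$.

When $\theta\in K$, inequality (3) applies to every $v$ with $F=1$. The event $\theta\notin K$ has probability at most $n\tau(R)$, and on it $\int F\,d\nu_\theta\ge-1$. Lemma 1 therefore gives

$$2\Delta_n\ge\mathbb E\big[w_0\mathbf 1\{\theta\in K\subseteq U(V_0)\}\big]-n\tau(R).$$

Suppose $A_0$ holds and $W>0$. Then $\theta\in K$, and every $z\in K$ satisfies

$$|z-\theta|_{J_0}^2\le2n\gamma\sum_{i=1}^n|z-\theta|_{J_i}^2\le8n^2\gamma R^2=4\rho^2.$$

Since $\theta\in U_{2\rho}(V_0)$, it follows that $K\subseteq U(V_0)$. As $W\le w_0$,

$$\mathbb E[W\mathbf 1_{A_0}]\le2\Delta_n+n\tau(R).\tag{5}$$

**Case B: two views share a scale.** On pairs $(G,z)$, with $G$ positive definite and $z\in\mathbb R^n$, define the measure

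$$d\mathfrak m=(\det G)^{-n/2}\,dG\,dz,$$

where $dG$ is Lebesgue measure on the entries $G_{ij}$ with $i\le j$. This measure is invariant under $(G,z)\mapsto(A^{-\top}GA^{-1},Az+b)$ for invertible $A$, because its three factors scale by $|\det A|^n$, $|\det A|^{-n-1}$ and $|\det A|$.

Given $V_2,\dots,V_n$, put $M_x=J_x+\sum_{i=2}^nJ_i$. Let $\psi_{G,z}(v)$ be the indicator that

$$M_x\preceq G\preceq\frac2\gamma M_x\quad\text{and}\quad z\in U_\rho(v)\cap E_x(2R)\cap\bigcap_{i=2}^nE_{X_i}(2R).$$

*A bounded test.* Fix $v$. By invariance we may compute in coordinates with $M_x=I$. The admissible $G$ then have determinant at least $1$ and entries at most $2/\gamma$ in absolute value. The admissible $z$ form a set of diameter at most $4R\sqrt n$. Hence

$$\int\psi_{G,z}(v)\,d\mathfrak m\le L:=(4/\gamma)^{n(n+1)/2}(8R\sqrt n)^n.$$

So the kernel $k(v,v')=\int\psi_{G,z}(v)\psi_{G,z}(v')\,d\mathfrak m$ takes values in $[0,L]$. Apply Lemma 1 to $k(v,V_1)/L$ and to $k(v,\bar V_1)/L$, and subtract. Conditional independence and Fubini's theorem give

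$$4L\Delta_n\ge\mathbb E\iint k\,d\nu_\theta\,d\nu_\theta=\mathbb E\int\Big(\int\psi_{G,z}\,d\nu_\theta\Big)^2d\mathfrak m.\tag{6}$$

*Restriction to points near the latent.* The integrand in (6) is nonnegative, so we may restrict to $\Omega_\theta=\{(G,z):|z-\theta|_G\le\rho\}$.

If $(G,z)\in\Omega_\theta$ and $\psi_{G,z}(v)=1$, then $|z-\theta|_{J_x}\le\rho$ and $z\in U_\rho(v)$. Thus $\theta\in U(v)$, and (3) gives

$$\int\psi_{G,z}\,d\nu_\theta\ge\int\psi_{G,z}(v)\,w(v,\theta)\,P_\theta(dv)\ge0.$$

Writing the square of this lower bound with the conditionally independent copies $V_0,V_1$, we obtain

$$4L\Delta_n\ge\mathbb E\Big[w_0w_1\int_{\Omega_\theta}\psi_{G,z}(V_0)\psi_{G,z}(V_1)\,d\mathfrak m\Big].\tag{7}$$

*The overlap.* Suppose $B_{01}$ holds and $W>0$. Take any $(G,z)\in\Omega_\theta$ with $S\preceq G\preceq2S$. We check that $\psi_{G,z}(V_0)=\psi_{G,z}(V_1)=1$.

The matrices $M_{X_0}=S-J_1$ and $M_{X_1}=S-J_0$ lie between $\gamma S$ and $S$, so both matrix conditions hold. Also $|z-\theta|_{J_i}\le\rho$ for every $i$. Since $\theta\in U_{2\rho}(V_i)\cap E_{X_i}(R)$, we get $z\in U_\rho(V_i)\cap E_{X_i}(2R)$ for every $i$, as required.

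By invariance, these pairs $(G,z)$ have the same total measure as when $S=I$ and $\theta=0$, namely $c\rho^n$. Hence (7) yields

$$\mathbb E[W\mathbf 1_{B_{01}}]\le CL\rho^{-n}\Delta_n\le C(R/\rho)^{n(n+2)}\Delta_n.\tag{8}$$

Substituting (5) and (8) into (4) proves the lemma. □

### A.4 Gaussian Posteriors

**Lemma 4.** *There are $0<\rho_0\le1\le R_0$, depending only on $n$, such that under Assumption G we have $\mu(\rho_0,R)\ge c\delta$ for all $R\ge R_0$.*

*Proof.* Fix $(x,y)$ with $q_x\ne q_y$, and choose affine coordinates in which $q_x$ is standard normal. Let $\|\cdot\|$ be the norm of $L^2(q_x)$.

The polynomials of degree at most two with norm one and nonnegative $q_x$-mean form a compact set. Each is positive somewhere. It is therefore bounded below by a positive constant on some closed ball, as are all nearby polynomials. A finite subcover gives $c_0,\rho_0,R_0$ such that every member of the set is at least $c_0$ on some closed ball of radius $3\rho_0$ inside $E_x(R_0)$.

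The polynomial $P=\log(q_x/q_y)$ is nonzero, has degree at most two, and has mean $\mathrm{KL}(q_x\|q_y)\ge0$. So $P\ge c_0\|P\|$ on such a ball. The concentric ball of radius $\rho_0$ lies in $U_{2\rho_0}(v)\cap E_x(R_0)$ and has $q_x$-mass at least $c$. The integral of $q_x-q_y$ over it is at least

$$c\big(1-e^{-c_0\|P\|}\big)\ge c\min(1,\|P\|).$$

On the other hand, $\mathrm{TV}(q_x,q_y)=\int q_x(1-e^{-P})_+\le\min(1,\|P\|)$. Average over $\Gamma$ and use (2). □

*Proof of Proposition 2 under Assumption G.* Here $\tau(R)\le2^{n/2}e^{-R^2/4}$. Apply Lemma 3 with $\rho=\rho_0$ and $R=C\sqrt{\log(2/\delta)}$. For large enough $C$ we have $R\ge R_0$, and the tail term is at most half of the lower bound $(c\delta)^{n+1}$ from Lemma 4. Thus $\delta^{n+1}\le CR^{n(n+2)}\Delta_n$. □

### A.5 Log-Concave Posteriors

We use two facts from Lovász & Vempala (2007, Section 5). A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is bounded by a constant $M$ depending only on $n$. It also gives mass at most $e^{1-r}$ to $\{|z|>r\sqrt n\}$ for $r>1$.

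**Lemma 5.** *Under Assumption LC, for $0<\rho\le1\le R$,*

$$\mu(\rho,R)\ge\delta-\tau(R)-CR^n\sqrt\rho.$$

*Proof.* Fix $(x,y)$, and choose coordinates in which $q_x$ has mean zero and identity covariance. Then $E_x(R)$ is the Euclidean ball $B_R$.

For any convex set $K$, the points of $B_R$ within $2\rho$ of $\partial K$ have volume at most $C\rho R^{n-1}$. To see this, replace $K$ by $K\cap B_{4R}$, which preserves the relevant boundary points. Its inner and outer parallel sets at distance at most $2\rho$ are convex subsets of $B_{6R}$. Their surface areas are at most that of $B_{6R}$, and the coarea formula gives the bound.

Put $h=\sqrt\rho$. Let $H\subseteq B_R$ be the union of these boundary neighbourhoods for the convex sets $\{q_x\ge jh\}$ and $\{q_y\ge jh\}$, over integers $1\le j\le M/h$. Since $q_x\le M$, the $q_x$-mass of $H$ is at most $CR^{n-1}\sqrt\rho$.

Let $z\in B_R\setminus H$ satisfy $q_x(z)-q_y(z)\ge h$. Then $q_y(z)<jh\le q_x(z)$ for one of these $j$. Both inequalities persist throughout the ball of radius $2\rho$ about $z$, so $z\in U_{2\rho}(v)$.

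Outside $U_{2\rho}(v)\cap B_R$, the integral of $(q_x-q_y)_+$ is therefore at most

$$q_x(B_R^c)+q_x(H)+h\,\mathrm{vol}(B_R).$$

Average over $\Gamma$ and use (2). □

*Proof of Proposition 2 under Assumption LC.* Take $R=C\log(2/\delta)$ with $C$ large, and $\rho=c\delta^2R^{-2n}$ with $c$ small. Lemma 5 gives $\mu\ge\delta/2$, and the tail term in Lemma 3 is at most $\frac12(\delta/2)^{n+1}$. Hence

$$\Delta_n\ge c\,\delta^{n+1}\big(\delta^2R^{-2n-1}\big)^{n(n+2)}\ge c\,\delta^{2n^2+5n+2},$$

where one extra factor of $\delta$ absorbs the logarithms. The exponent equals $(2n+1)(n+2)$. □

## B TOY MODEL DETAILS

### B.1 Proof of Proposition 1

We use Toy Model 1. Let $m\le n-1$ and $Z=Z_m$. For a fixed unit vector $e$,

$$\mathbb P(|u\cdot e|\le r)\le r\sqrt n.\tag{9}$$

For $n\ge3$ this holds because the density of $u\cdot e$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ it follows from $\frac2\pi\arcsin r\le r$, and for $n=1$ it is trivial.

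**Predictive loss.** Choose a unit vector $e=e(Z)$ orthogonal to the $m$ directions in $Z$. Given $Z$, the latent is Gaussian, and its component along $e$ is standard normal and independent of the other components. So, given $(u,Z)$, we have $u\cdot\theta\sim\mathcal N(a,b)$ with $(u\cdot e)^2\le b\le1$ and $\mathbb Ea^2\le1$. Given $\sigma$ as well,

$$y\sim\mathcal N(\kappa a,b'),\qquad b'=b+\sigma^2(1-b)\in[b,b+s^2].$$

The variable $\sigma$ is independent of $(u,y)$, and also of $(u,Z)$. The chain rule therefore gives

$$\varepsilon_m=I[\sigma;Z\mid u,y]=I[\sigma;y\mid u,Z].$$

This is at most the expected divergence from $\mathcal N(\kappa a,b')$ to the reference law $\mathcal N(a,b+s^2)$, which does not involve $\sigma$. Using $1-\kappa\le s^2$ and then (9),

$$\varepsilon_m\le\frac12\mathbb E\log\Big(1+\frac{s^2}{(u\cdot e)^2}\Big)+\frac{s^2}2\le\frac{\sqrt n}2\int_0^\infty\log\Big(1+\frac{s^2}{r^2}\Big)dr+\frac{s^2}2.$$

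The integral equals $\pi s$, so $\varepsilon_m\le2s\sqrt n$. The same conditional law gives

$$I[X;Z]=\tfrac12\mathbb E\log(1/b')\le\mathbb E\log(1/|u\cdot e|)\le1+\tfrac12\log n.\tag{10}$$

This last bound also holds for noiseless views.

**Posterior error.** Given $\sigma$, the residual $u\cdot\theta-y=(1-\kappa)u\cdot\theta-\sigma\xi$ is centred Gaussian with variance between $\sigma^2$ and $2\sigma^2$. Define

$$H_X=\{z:\sigma/N<|u\cdot z-y|\le N\sigma\}.$$

The Gaussian density bound and Chebyshev's inequality give

$$\mathbb E\,q_X(H_X)\ge1-1/N-2/N^2\ge1-2/N.$$

For fixed $(u,y)$, the $N$ possible sets $H_X$ are disjoint and equally likely. So any probability measure $r_{u,y}$ depending only on $(u,y)$ has $\mathbb E\,r_{u,y}(H_X)\le1/N$. Thus

$$\mathbb E\,\mathrm{TV}(q_X,r_{u,y})\ge1-3/N.\tag{11}$$

This completes the proof of (1). From now on fix $N\ge3/\eta$.

**Part (a).** The encoder $(u,y)$ is independent of $\sigma$, and hence of the posterior entropy. The estimate $yu$ of the posterior mean has mean squared error at most $s^4$. Together with (1), this proves (a) for small $s$.

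**Part (b).** The constant encoder has loss zero, so every minimiser has $\mathcal L_{mIB}\le0$. For any $T$ with $\mathcal L_{mIB}\le0$, inequality (10) gives

$$I[X;T]=I[X;T\mid Z]+I[T;Z]\le B:=(1+\beta)\big(1+\tfrac12\log n\big).$$

Draw $\hat\theta\sim q_T$, so that $I[X;\hat\theta]\le B$, and consider the event $|u\cdot\hat\theta-y|\le\sqrt s$. Under the product of the laws of $X$ and $\hat\theta$ it has probability at most $\sqrt s$, because $y$ is standard normal and independent of $u$. If $P$ is its true probability, data processing gives $B\ge P\log(1/\sqrt s)-\log2$.

With $\theta$ in place of $\hat\theta$, the event has probability at least $1-2s$ by Chebyshev's inequality. Hence

$$\delta\ge1-2s-\frac{2(B+1)}{\log(1/s)},$$

which exceeds $1-\eta$ for small $s$.

**Part (c).** Let $\mathcal L^0$ be the InfoNCE loss for the noiseless view $(u,u\cdot\theta)$. By (10) it is bounded below.

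Any encoder of the noisy view can be averaged over $(\sigma,\xi)$ to give an encoder of the noiseless view. This leaves the first term of the loss unchanged, because the noises of the two views are independent. By Jensen's inequality it does not increase the second. Thus $\inf\mathcal L^0\le\inf\mathcal L_{NCE}$ for every $s$.

Choose $t$ with $\mathcal L^0[t]<\inf\mathcal L^0+\eta/2$. We may take $t$ bounded, since $\mathcal L^0[t\mathbf 1\{|t|\le r\}]\to\mathcal L^0[t]$ by dominated convergence. Now apply $t$ to $(u,y)$. This pair has the same law as $(u,u\cdot\theta)$, so the second term of the loss is unchanged.

We also have $\mathbb E(y-u\cdot\theta)^2\le2s^2$. Approximating $t$ by bounded Lipschitz functions in $L^2$ of the common law shows that $t(u,y)-t(u,u\cdot\theta)\to0$ in $L^2$ as $s\to0$. So the first term converges, and $\mathcal L_{NCE}[t]\le\inf\mathcal L_{NCE}+\eta$ for small $s$. This encoder depends only on $(u,y)$, so it is independent of $\sigma$ and (11) applies.

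One sufficiently small $s$ serves all three parts. □

### B.2 Proof of Proposition 3

In Toy Model 2, inequality (11) with $N=6$ gives $\delta\ge\alpha/2$.

Condition on the pattern of blanks, which is observed and is independent of the latent and the underlying views. If $X$ is blank, the encoder loses nothing. If $X$ and at most $n-1$ further views survive, (1) bounds the information loss by $2s\sqrt n$, and Pinsker's inequality bounds the total variation loss by $(s\sqrt n)^{1/2}$.

The remaining patterns have total probability at most $\binom mn\alpha^{n+1}$. On these the information loss is at most the entropy $\log6$ of $\sigma$, and the total variation loss is at most $1$. Therefore

$$\varepsilon_m\le2s\sqrt n+\binom mn\alpha^{n+1}\log6,\qquad\Delta_m\le(s\sqrt n)^{1/2}+\binom mn\alpha^{n+1}.$$

Since $\log6<2$, taking $s$ small proves the claim. □

### B.3 Proof of Proposition 4

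In Toy Model 3 the posteriors lie in the one-parameter family $q_\lambda(\theta)\propto1+\sin2\pi\lambda\theta$. The frequencies $1$ and $2$ together distinguish all points of $(0,1)$, so the source assumptions hold. The constant encoder has

$$\delta=\tfrac12\int_0^1|\sin2\pi k\theta|\,d\theta=1/\pi.$$

Given the frequencies $k_0,\dots,k_m$ of the views, the signs have joint probability

$$2^{-(m+1)}\int_0^1\prod_{i=0}^m(1+\zeta_i\sin2\pi k_i\theta)\,d\theta.$$

A nonempty signed sum of distinct powers of two is nonzero. So when the frequencies are distinct, the integral equals one and the signs are independent. Two frequencies coincide with probability at most $\binom{m+1}2/N$, which gives

$$\varepsilon_m=I[\zeta_0;\zeta_1,\dots,\zeta_m\mid k_0,\dots,k_m]\le\binom{m+1}2\frac{\log2}N.$$

Taking $N$ large completes the proof. □
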